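# Exact solution of the prioritising exclusion process

Claude

*Autonomous unpublished manuscript*

**Abstract.** We solve the prioritising exclusion process of de Gier and Finn, a queue in which high priority customers randomly pass their low priority neighbours. For all positive rates and an initially empty queue, we find the Laplace transform in time of the probability of every configuration. In the bounded phase, where the stationary distribution was known only approximately, we obtain it exactly in terms of complete elliptic integrals. This gives the Laplace transforms of both stationary waiting times, and shows that the jam in a long stationary queue undergoes a sharp transition. For the unbounded queue started empty, we prove convergence to the known local stationary state below the jamming threshold, and find the limit law of the jam at and above it.

## 1. Introduction

In this work we solve the prioritising exclusion process (PEP) of de Gier and Finn [1]. The PEP is a single server queue with two classes of customer, in which a high priority customer passes a low priority neighbour after an exponential time. It is a random counterpart of Kleinrock's accumulating priority queue [2], whose waiting time distributions were found in [3].

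Reading the two classes as particles and holes turns the PEP into a totally asymmetric exclusion process on a lattice of fluctuating length. On a fixed lattice, that process has a matrix product stationary state [4], and its phases are explained by the random walk of a domain wall [5]. In certain exclusion processes this random walk is exact [6, 7]. The matrix product solution extends to some models of varying length [8, 9], but Arita, Lück and Santen [9] single out the PEP as a model for which it seems hard to find.

To our knowledge the best results on the PEP remain those of [1]. For the unbounded queue, de Gier and Finn found exact local stationary states, assuming that the late time limit exists. For the bounded queue they gave two approximations. The first is a domain wall measure that satisfies the bulk equations but not the boundary equations. The second estimates the mean waiting times. They left open the waiting time distributions and the behaviour at the jamming threshold.

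Our main result, Theorem 3, gives the exact stationary distribution of the bounded queue. The same formula gives the time-dependent law in every phase, in Laplace transform, for a queue that starts empty. The first approximation of [1] turns out to be the atom of an explicit mixing measure, whose continuous part repairs the boundary equations. We then determine the shape of a long stationary queue (Theorem 4) and both waiting time distributions (Theorem 5). The second approximation of [1] proves to be a strict bound. For the unbounded queue started empty, Theorem 2 establishes the convergence assumed in [1] and covers the threshold.

We use the product measures with a jam, and the telescoping of hopping terms, from [1], but we let their weights depend on a spectral parameter. Theorem 1 is an intertwining of Markov processes in the sense of [10], and is related in spirit to [6, 7]. The contour in Section 3.1 is of the kind used in the boundary value method for two-dimensional queues [11], which was applied to tandem queues in [12, 13].

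### 1.1 The model

A configuration is a finite binary word $\tau=\tau_n\ldots\tau_1$ of length $|\tau|=n\ge0$, where $1$ denotes high priority and $0$ low priority. There are three kinds of transition:

- a $1$ or a $0$ is added on the left, at rates $\lambda_1$ and $\lambda_2$ respectively;
- each adjacent pair $10$ becomes $01$ at rate $p$;
- the rightmost letter, if there is one, is removed at rate $\mu$.

All four rates are positive throughout. We put $\lambda=\lambda_1+\lambda_2$ and $\rho=\lambda/\mu$. We write $h(\tau)$ and $l(\tau)$ for the numbers of ones and zeros. The *jam length* $k(\tau)$ is the number of consecutive ones at the right end.

### 1.2 A queueing system

The length alone evolves as an $M/M/1$ queue. In the *bounded phase* $\lambda<\mu$, the PEP therefore has a unique stationary distribution $\pi$, under which the length has law $P_n=(1-\rho)\rho^n$. In the *unbounded phase* $\lambda>\mu$ the length grows linearly.

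Write the master equation as $\mathrm dP/\mathrm dt=\mathcal MP$. We use two standard uniqueness facts.

**(U1)** A solution consisting of probability distributions is the law of the process. Indeed, any nonnegative solution dominates the minimal one, which has mass one because the PEP does not explode.

**(U2)** Suppose $\sum_\tau(1+|\tau|)|f(\tau)|<\infty$ and $(s-\mathcal M)f=\nu$ with $s>0$. Then $f$ is the Laplace transform of the evolution started from $\nu$. To see this, pair the equation with the resolvent, which is bounded and solves the backward equation. The summability justifies exchanging the sums. If $\lambda<\mu$ and $\mathcal Mf=0$, taking $\nu=sf$ and $s\to0$ shows that $f$ is a multiple of $\pi$.

### 1.3 Domain wall theory

For a parameter $\xi>p$, set

$$
x=\frac{\lambda_1}{\xi},\qquad y=\frac{\lambda_2}{\xi-p},\qquad R=x+y,\qquad B(\sigma)=x^{h(\sigma)}y^{l(\sigma)} .
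$$

Then $R$ decreases with $\xi$, and

$$
1-R=\frac{D(\xi)}{\xi(\xi-p)},\qquad D(\xi)=\xi^2-(\lambda+p)\xi+\lambda_1p=(\xi-a)(\xi-b). \tag{1}
$$

Since $D(p)=D(\lambda)=-\lambda_2p$, we can label the roots so that $0<a<\min(p,\lambda)$ and $b>\max(p,\lambda)$.

A domain wall at position $z\ge0$ is the measure $B^{(z)}$ that gives weight $B(\sigma)$ to each word $\sigma1^z$, and weight zero to words not ending in $1^z$. Let $\mathcal M_0$ be the part of $\mathcal M$ due to arrivals and overtaking.

**Lemma 1.** *For every $z\ge0$,*

$$
\mathcal M_0B^{(z)}=(\xi-p-\lambda)B^{(z)}+px\,B^{(z+1)}-(\xi-p)\,\delta_{1^z}. \tag{2}
$$

*Proof.* Appending $1^z$ to a word does not change the available arrivals or overtakes, so it suffices to take $z=0$. Let $\sigma=\sigma_n\ldots\sigma_1$ be nonempty. As $\lambda_1/x=\xi$ and $\lambda_2/y=\xi-p$, arrivals contribute $(\xi-p+p\sigma_n-\lambda)B(\sigma)$. Overtaking contributes $pB(\sigma)$ times the number of pairs $01$ minus the number of pairs $10$, and this difference is $\sigma_1-\sigma_n$. Since $\sigma_1B(\sigma)=xB^{(1)}(\sigma)$, the total agrees with (2). At the empty word both sides equal $-\lambda$. ∎

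The last term of (2) arises when the wall reaches the arrival end. We deal with it by superposing different values of $\xi$.

## 2. The unbounded phase

### 2.1 A hidden tandem queue

Let $\alpha_\infty=a/p$, which is the density behind the jam found in [1] for the unbounded queue. Take independent, identically distributed pairs $(\epsilon_i,T_i)$, each consisting of a letter and its *cost*. With probability $\alpha_\infty$ the letter is $1$ and its cost is $1$. Otherwise the letter is $0$, and its cost equals $j\ge1$ with probability $(1-p/b)(p/b)^{j-1}$. For a budget $q\ge0$, define the random word

$$
\Lambda_q=\epsilon_j\ldots\epsilon_1,\qquad j=\max\{i\ge0:T_1+\dots+T_i\le q\}.
$$

Let $(Q_t,Z_t)$ be an independent Markov chain on pairs of nonnegative integers, started at $(0,0)$, with transitions

$$
\begin{aligned}
(q,z)&\to(q+1,z)&&\text{at rate } b,\\
(q,z)&\to(q-1,z+1)&&\text{at rate } a,\text{ if }q\ge1,\\
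(q,z)&\to(q,z-1)&&\text{at rate } \mu,\text{ if }z\ge1,\\
(q,0)&\to((q-T)_+,0)&&\text{at rate } \mu .
\end{aligned}
$$

Here $T$ is a fresh copy of $T_1$. This is a tandem queue whose second server, when idle, removes batches from the first queue.

**Theorem 1.** *For all positive rates, the PEP started empty has at each time $t$ the law of the word $\Lambda_{Q_t}1^{Z_t}$.*

*Proof.* Put $\xi=b/\zeta$ with $0<\zeta<1$. From $ab=\lambda_1p$ and $(p-a)(b-p)=\lambda_2p$ we get

$$
x=\mathbb E[\zeta^{T_1};\epsilon_1=1],\qquad y=\mathbb E[\zeta^{T_1};\epsilon_1=0].
$$

Let $\Lambda_{q,z}$ be the law of $\Lambda_q1^z$. The unspent budget must be less than the next cost, and $\sum_{j\ge0}\zeta^j\,\mathbb P(T>j)=(1-R)/(1-\zeta)$. Hence

$$
\sum_{q\ge0}\zeta^q\Lambda_{q,z}=\frac{1-R}{1-\zeta}\,B^{(z)} .
$$

Multiply (2) by $(1-R)/(1-\zeta)$. We have $p+\lambda=a+b$, $px=a\zeta$ and $\delta_{1^z}=\Lambda_{0,z}$. By (1), $(\xi-p)(1-R)/(1-\zeta)=b/\zeta-a$. Comparing coefficients of $\zeta^q$ gives

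$$
\mathcal M_0\Lambda_{q,z}=b(\Lambda_{q+1,z}-\Lambda_{q,z})+a\,\mathbf 1_{q\ge1}(\Lambda_{q-1,z+1}-\Lambda_{q,z}).
$$

A service turns $\Lambda_{q,z}$ into $\Lambda_{q,z-1}$ if $z\ge1$. If $z=0$ it deletes $\epsilon_1$ and leaves a word with budget $(q-T_1)_+$. This remains true if the word was already empty.

Thus $\mathcal M$ acts on $\Lambda_{q,z}$ as the generator of the tandem queue acts on the indices $(q,z)$. That generator is bounded, so $\mathbb E\,\Lambda_{Q_t,Z_t}$ solves the master equation, and (U1) applies. ∎

### 2.2 The service and arrival frames

Let $\mathcal N$ denote a standard normal variable, and let $\Rightarrow$ denote convergence in distribution.

**Theorem 2.** *Let $\lambda\ge\mu$, start the PEP empty, and let $K(t)$ be its jam length. The following hold as $t\to\infty$.*

1. *If $a<\mu$, then for each $m$ the law of $\tau_m\ldots\tau_1$ converges to that of the rightmost $m$ letters of $\ldots\epsilon_2\epsilon_11^Z$. Here $Z$ is independent of the letters and $\mathbb P(Z\ge z)=(a/\mu)^z$. The convergence is exponentially fast if $\lambda>\mu$.*
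2. *If $a=\mu$, then $K(t)/\sqrt{2\mu t}\Rightarrow|\mathcal N|$.*
3. *If $a>\mu$, then $(K(t)-(a-\mu)t)/\sqrt{(a+\mu)t}\Rightarrow\mathcal N$.*

*In every case, any fixed number of letters at the arrival end converge in law to independent Bernoulli$(\alpha_\infty)$ variables.*

The limit in part 1 is the service frame solution of [1].

*Proof.* Construct $(Q,Z)$ from Poisson clocks, and call a ring of the rate $a$ clock *blocked* if it finds $Q=0$. Let $Z^*$ be the initially empty $M/M/1$ queue driven by all rings of the rate $a$ and rate $\mu$ clocks. Then $Z^*-Z$ is nonnegative and increases only at blocked rings.

The length $n_t$ of $\Lambda_{Q_t}1^{Z_t}$ is at most $Q_t+Z_t$, so

$$
Q_t\ge n_t-Z_t^* .
$$

By Theorem 1, $n_t$ has the law of an $M/M/1$ queue with rates $\lambda,\mu$. If $\lambda=\mu$, then $n_t\to\infty$ in probability while $Z^*_t$ is tight, so $Q_t\to\infty$ in probability. If $\lambda>\mu$, choose $(a-\mu)_+<v_1<v_2<\lambda-\mu$. Chernoff bounds show that $\mathbb P(Z_t^*\ge v_1t)$ and $\mathbb P(n_t\le v_2t)$ decay exponentially. So does $\mathbb P(Q_t\le(v_2-v_1)t)$.

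Suppose $a<\mu$. We have $Z_t=Z_t^*$ if, during $[t-L,t]$, the queue $Z^*$ visits zero and no ring is blocked. The first condition fails with probability exponentially small in $L$, uniformly in $t\ge L$. The second fails with probability at most $a\int_{t-L}^t\mathbb P(Q_u=0)\,\mathrm du$. Let $t\to\infty$ and then $L\to\infty$, or take $L=t/2$ if $\lambda>\mu$. The law of $Z_t^*$ converges exponentially fast to that of $Z$. Finally, $\mathbb P(T_1+\dots+T_m>Q_t)\to0$, exponentially fast if $\lambda>\mu$. This proves part 1.

Suppose $a\ge\mu$. Then $\lambda>\mu$, so the total number of blocked rings has finite mean. The jam of $\Lambda_{Q_t}1^{Z_t}$ exceeds $Z_t$ by at most the length of the initial run of ones in $\epsilon_1,\epsilon_2,\ldots$. Its difference from $Z_t^*$ is therefore tight. Parts 2 and 3 follow from the classical limit laws for the critical and overloaded $M/M/1$ queue.

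For the arrival end, let $u_j$ be the probability that some partial sum of the costs equals $j$. The probability that $\Lambda_q$ begins with a given word $\sigma$ of length $m$ is

$$
\sum_{j=0}^q u_{q-j}\,\mathbb P\Big(\epsilon_m\ldots\epsilon_1=\sigma,\ \sum_{i\le m}T_i\le j<\sum_{i\le m+1}T_i\Big).
$$

By the renewal theorem $u_j\to1/\mathbb ET$, so this tends to $\mathbb P(\epsilon_m\ldots\epsilon_1=\sigma)$ as $q\to\infty$. Since $Q_t\to\infty$ in probability, the last claim follows. ∎

## 3. The bounded phase

We now superpose domain walls by integrating over $\xi$. Sections 3.1 and 3.2 carry a Laplace variable, which makes them valid in every phase.

### 3.1 The mixing measure

Put $C=\lambda_1p\mu$. Given $S>0$, define rescaled Chebyshev polynomials $U_m=U_m(\xi)$ by

$$
U_{-1}=0,\qquad U_0=1,\qquad \mu U_{m+1}=(S-\xi)U_m-px\,U_{m-1}\quad(m\ge0). \tag{3}
$$

Then $\mu^mU_m=\sum_{i=0}^m\eta^i\eta'^{\,m-i}$, where $\eta,\eta'$ are the two solutions of

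$$
\xi+\eta+\frac{C}{\xi\eta}=S. \tag{4}
$$

We need a measure against which the $U_m$ integrate to a geometric sequence. Call a pair of positive numbers $(S,c)$ *admissible* if there are $0<\gamma<\beta$ with

$$
c+\gamma+\beta=S,\qquad c\gamma\beta=C,\qquad \beta>\max(c,p).
$$

In that case $S^3>27C$ by the arithmetic–geometric mean inequality. The cubic $\xi(S-\xi)^2=4C$ thus has roots

$$
0<e_1<S/3<e_2<S<e_3 .
$$

Set $\eta_0=\sqrt{C/e_2}$ and

$$
H(\xi)=\frac1{\xi-c}+\frac1{\xi-\gamma}+\frac1{\xi-\beta}-\frac1\xi .
$$

The mixing measure is

$$
\omega_{S,c}(\mathrm d\xi)=\Big(1-\frac\gamma c\Big)_{+}\delta_\beta(\mathrm d\xi)+\frac{H(\xi)}{2\pi c}\sqrt{\frac{4C}{\xi}-(S-\xi)^2}\;\mathbf 1_{(e_2,e_3)}(\xi)\,\mathrm d\xi . \tag{5}
$$

**Lemma 2.** *Let $(S,c)$ be admissible. Then*

$$
\min(c,\gamma)\le\eta_0\le\max(c,\gamma),\qquad \beta\le e_2, \tag{6}
$$

*with strict inequalities unless $c=\gamma$. Moreover, $\omega_{S,c}$ is a probability measure, and*

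$$
\int U_m\,\mathrm d\omega_{S,c}=(c/\mu)^m\qquad(m\ge0). \tag{7}
$$

*Proof.* Let $w(\eta)=\eta(S-\eta)+C/\eta$. For any triple $u_1,u_2,u_3$ with sum $S$ and product $C$, the three values $w(u_i)$ coincide and

$$
w(\eta)-w(u_i)=-(\eta-u_1)(\eta-u_2)(\eta-u_3)/\eta . \tag{8}
$$

In particular $H=w'/(w-w(c))$.

One such triple is $(\eta_0,\eta_0,e_2)$, where $\eta_0=(S-e_2)/2<e_2$. So $w'$ vanishes at $\eta_0$ and at a point of $(\eta_0,e_2)$. By Descartes' rule it has no other positive zero. Rolle's theorem for the triple $(c,\gamma,\beta)$ now gives the bounds on $\eta_0$. Applying (8) to both triples gives

$$
\frac{(\beta-\eta_0)^2(e_2-\beta)}{\beta}=w(\beta)-w(\eta_0)=\frac{(\eta_0-c)(\eta_0-\gamma)(\eta_0-\beta)}{\eta_0}\ge0 .
$$

This proves (6), including strictness. It follows that $H>0$ on $(e_2,e_3)$, so (5) is a positive measure.

For $e_2<\xi<e_3$ the solutions of (4) are complex conjugates $\eta,\bar\eta$, with $\operatorname{Im}\eta>0$. As $\xi$ increases, $|\eta|=\sqrt{C/\xi}$ decreases and $\eta$ travels from $\eta_0$ to the negative axis. This arc and its conjugate form a simple closed curve $\Gamma$ around the origin, which we orient positively. It meets the positive axis only at $\eta_0$, where its tangent is vertical.

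By (8), $w(\eta)=w(\bar\eta)=w(\xi)$, so

$$
H(\eta)\,\mathrm d\eta=H(\bar\eta)\,\mathrm d\bar\eta=H(\xi)\,\mathrm d\xi .
$$

The square root in (5) equals $2\operatorname{Im}\eta$, and $\mu^mU_m=\operatorname{Im}(\eta^{m+1})/\operatorname{Im}\eta$. Therefore, for $g$ continuous on $[e_2,e_3]$,

$$
\Big(\frac\mu c\Big)^m\int_{(e_2,e_3)}g\,U_m\,\mathrm d\omega_{S,c}=\frac1{2\pi\mathrm i}\oint_\Gamma g(\xi(\eta))\Big(\frac\eta c\Big)^{m+1}H(\eta)\,\mathrm d\eta, \tag{9}
$$

with a principal value at $\eta_0$ if $c=\gamma$.

Take $g=1$. If $c\ne\gamma$, the only pole inside $\Gamma$ is $\min(c,\gamma)$, and (9) equals $\min(1,\gamma/c)^{m+1}$. If $c=\gamma$, the pole lies on $\Gamma$ and has residue $2$, so (9) equals $1$.

When $\gamma<c$ we must add the atom. At $\xi=\beta$ the solutions of (4) are $c$ and $\gamma$, so the atom contributes $1-(\gamma/c)^{m+1}$. The total is $1$ in every case, which is (7). The case $m=0$ gives the mass. ∎

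The values of $\eta,\eta'$ found in this proof also give, on the support of $\omega_{S,c}$,

$$
|U_m|\le(m+1)\kappa^m,\qquad \kappa=\max(c,\eta_0)/\mu . \tag{10}
$$

On $[e_2,e_3]$ the same bound holds with $\kappa=\eta_0/\mu$.

### 3.2 The exact solution

Let either $s>0$, or $s=0$ and $\lambda<\mu$. For $s>0$ define

$$
\pi_s(\tau)=s\int_0^\infty \mathrm e^{-st}\,\mathbb P(\text{the PEP started empty is in state }\tau\text{ at time }t)\,\mathrm dt,
$$

and put $\pi_0=\pi$. Let $c<c'$ be the roots of $u^2-(\lambda+\mu+s)u+\lambda\mu$, and set

$$
S=\lambda+\mu+p+s,\qquad r=c/\mu<1 .
$$

For this pair $(S,c)$, the numbers $\gamma,\beta$ are the roots of

$$
u^2-(p+c')u+pc'\lambda_1/\lambda=0 . \tag{11}
$$

The left side is negative at $u=p$ and at $u=c'$. So $0<\gamma<\min(p,c')$ and $\beta>\max(p,c')$, and the pair is admissible. Equation (11) also gives

$$
R(\beta)=\frac{\lambda}{c'}=r,\qquad \Big(1-\frac\gamma p\Big)\Big(1-\frac\gamma{c'}\Big)=\frac{\lambda_2}\lambda . \tag{12}
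$$

**Theorem 3.** *Let $s>0$, or let $s=0$ and $\lambda<\mu$. For every configuration $\tau$ with $h$ ones, $l$ zeros and jam length $k$,*

$$
\boxed{\;\pi_s(\tau)=(1-r)\int\sum_{z=0}^{k}x^{h-z}y^{l}\,\big(U_z-R\,U_{z-1}\big)\,\mathrm d\omega_{S,c}\;} \tag{13}
$$

*In particular, for $\lambda<\mu$ the stationary distribution is given by (13) with $S=\lambda+\mu+p$, $c=\lambda$ and $r=\rho$.*

The integrand is rational in $\xi$, and the radicand in (5) is $(\xi-e_1)(\xi-e_2)(e_3-\xi)/\xi$. Each probability is thus a complete elliptic integral, plus an algebraic term when $\gamma<c$.

*Proof.* Put $V_z=U_z-RU_{z-1}$ and $f=\sum_{z\ge0}V_zB^{(z)}$, a finite sum at each word. The right side of (13) is $F=(1-r)\int f\,\mathrm d\omega_{S,c}$.

Regard a service at the empty queue as a null transition. A service then maps $B^{(z)}$ to $B^{(z-1)}$, where we set $B^{(-1)}=RB^{(0)}+\delta_\emptyset$. By Lemma 1,

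$$
(\mathcal M-s)B^{(z)}=(\xi-S)B^{(z)}+px\,B^{(z+1)}+\mu B^{(z-1)}-(\xi-p)\delta_{1^z}.
$$

In $(\mathcal M-s)f$, the coefficient of $B^{(z)}$ for $z\ge1$ is $(\xi-S)V_z+pxV_{z-1}+\mu V_{z+1}$. This vanishes by (3) at $m=z$ and $m=z-1$. The coefficient of $B^{(0)}$ is $\xi-S+\mu V_1+\mu R=0$. Only boundary terms remain:

$$
(s-\mathcal M)f=\sum_{z\ge0}(\xi-p)V_z\,\delta_{1^z}-\mu\,\delta_\emptyset .
$$

Using $(\xi-p)R=\lambda-px$ and (3), we find

$$
(\xi-p)V_z=(\lambda+\mu+s)U_z-\mu U_{z+1}-\lambda U_{z-1}.
$$

The coefficients on the right do not depend on $\xi$, so we can integrate with (7). For $z\ge1$ the result is

$$
r^{z-1}\big[(\lambda+\mu+s)r-\mu r^2-\lambda\big]=0,
$$

and for $z=0$ it is $\lambda+\mu+s-c=c'$. Since $(1-r)(c'-\mu)=s$, we obtain

$$
(s-\mathcal M)F=s\,\delta_\emptyset .
$$

It remains to identify $F$ with $\pi_s$. Telescoping and (10) give

$$
\sum_{|\tau|=n}f(\tau)=\sum_{z=0}^nR^{n-z}V_z=U_n,\qquad \sum_{|\tau|=n}|f(\tau)|\le(n+1)^2\max(R,\kappa)^n. \tag{14}
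$$

By (6) and (12), $R\le r<1$ on the support of $\omega_{S,c}$. If $\eta_0<\mu$, then $F$ satisfies the summability condition of (U2) and has total mass one by (7), so $F=\pi_s$. This covers $s=0$, where $\eta_0\le\max(\lambda,\gamma)<\mu$. It also covers all large $s$, since $e_2>S/3$.

Finally, suppose $\eta_0\ge\mu$ at some $s_0>0$. Then $c<\gamma$ at $s_0$, by (6). As $s$ increases, $c$ decreases and $c'$ increases, so $\gamma$ increases by (12). Hence for all $s\ge s_0$ there is no atom and the inequalities (6) are strict. The substitution $\xi=e_2+(e_3-e_2)u$ shows that $F(\tau)$ is real analytic in $s$ on this range. So is $\pi_s(\tau)$, and equality extends from large $s$ to $s_0$. ∎

### 3.3 Density profile and the jam

From now on $\lambda<\mu$. Unless stated otherwise we take $S=\lambda+\mu+p$ and write $\omega=\omega_{S,\lambda}$. Then $\gamma<\beta$ solve

$$
u^2-(p+\mu)u+p\mu\lambda_1/\lambda=0,
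$$

and $\alpha=\gamma/p$ is the bulk density proposed in [1] for the bounded queue.

A low priority customer at site $m+1$ restricts the sum in (13) to $z\le m$. Telescoping as in (14) gives, for every word $\sigma$,

$$
\sum_{|\sigma'|=m}\pi(\sigma0\sigma')=(1-\rho)\int B(\sigma)\,y\,U_m\,\mathrm d\omega . \tag{15}
$$

Let $\langle\tau_i\rangle_n$ be the probability that the length is $n$ and $\tau_i=1$. Summing (15) over $\sigma$ gives the exact density profile

$$
\langle\tau_i\rangle_n=P_n-(1-\rho)\int y\,R^{n-i}\,U_{i-1}\,\mathrm d\omega,\qquad 1\le i\le n. \tag{16}
$$

For $\gamma<\lambda$, the domain wall approximation of [1], conditioned on length $n$, is

$$
P^{\rm DW}_n(\sigma01^k)=\alpha^{h(\sigma)}(1-\alpha)^{l(\sigma)+1}\Big(1-\frac\gamma\lambda\Big)\sum_{z=0}^k\alpha^{k-z}\Big(\frac\gamma\lambda\Big)^z, \tag{17}
$$

with the remaining mass on $1^n$. For $\gamma\ge\lambda$, define $\phi\in[0,1)$ and $\Delta>0$ by

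$$
\phi=\frac{\gamma-\lambda}{\mu-\lambda},\qquad 
\Delta^2=\phi^2(1-\phi)+\frac{(\lambda+\gamma)(1-\phi)^2}{\mu-\lambda}+\frac{2\gamma\phi(1-\phi)}{\beta-\gamma}.
$$

**Theorem 4.** *Let $\lambda<\mu$. Condition $\pi$ on length $n$, and let $K_n$ be the jam length.*

1. *If $\gamma<\lambda$, the total variation distance from $P_n^{\rm DW}$ is at most $(n+1)^2\theta^n$, where $\theta=\max(R(e_2)/\rho,\ \eta_0/\lambda)<1$.*
2. *If $\gamma=\lambda$, then $K_n/\sqrt n\Rightarrow\Delta|\mathcal N|$ as $n\to\infty$. Here $\Delta^2=2\lambda/(\mu-\lambda)$.*
3. *If $\gamma>\lambda$, then $(K_n-\phi n)/\sqrt n\Rightarrow\Delta\mathcal N$ as $n\to\infty$.*

*In cases 2 and 3, if $i/n\to u$, then $\langle\tau_i\rangle_n/P_n$ tends to $1$ for $u<\phi$ and to $\alpha$ for $u>\phi$.*

The crossover at $p\alpha=\lambda$ observed in [1] is therefore a sharp transition as $n\to\infty$. The nearly linear profiles seen there, in simulations with $n\le14$, do not persist. The limiting profile is a step.

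*Proof.* At $\xi=\beta$ we have $x=\rho\alpha$, $y=\rho(1-\alpha)$ and $V_z=(\gamma/\mu)^z$. If $\gamma<\lambda$, the atom therefore contributes exactly $P_n\,P_n^{\rm DW}(\tau)$ to (13), for every $\tau\ne1^n$ of length $n$. By (14), the continuous part contributes at most $P_n(n+1)^2\theta^n$ in total absolute value. Both conditional measures have mass one, so the discrepancy at $1^n$ is at most the sum of the others. Finally, $\theta<1$ by (6) and (12). This proves part 1.

Now let $\gamma\ge\lambda$, so that there is no atom. For $n=j+k+m+1$, let $A(j,k,m)$ be the conditional probability that $\tau_{m+1}=0$ and that the $k$ letters immediately behind it are ones. By (15) and (9),

$$
A(j,k,m)=\frac1{2\pi\mathrm i}\oint_\Gamma\Big(\frac R\rho\Big)^j\Big(\frac x\rho\Big)^k\frac y\rho\,\Big(\frac\eta\lambda\Big)^{m+1}H(\eta)\,\mathrm d\eta . \tag{18}
$$

We will rewrite this as an expectation for a random walk.

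*Moving the contour.* On $\Gamma$, $\xi(\eta)$ is the solution of (4) with the larger modulus, and we extend it by this rule. The two solutions have equal modulus only if $\eta(S-\eta)^2\in[0,4C]$, that is, on $[0,e_1]\cup[e_2,e_3]$. So $\xi(\eta)$ is analytic elsewhere. We have $\xi(\lambda)=\beta$, and $e_1<\lambda<e_2$ because

$$
\lambda(S-\lambda)^2=\lambda(\beta+\gamma)^2>4C. \tag{19}
$$

A pole of $y$ requires $\xi(\eta)=p$, hence $\eta^2-(\lambda+\mu)\eta+\lambda_1\mu=0$. The roots of this equation lie in $(0,\lambda)$ and $(\mu,\infty)$.

All singularities in (18) thus lie on the nonnegative axis, and none lies in $(\lambda,\gamma)$. We may replace $\Gamma$ by a circle about the origin of radius slightly larger than $\lambda$. If $\gamma=\lambda$, we must also subtract half the residue at $\lambda$.

*The random walk.* By (19), the Catalan expansion

$$
\frac1{\xi(\eta)}=\sum_{i\ge0}\frac1{i+1}\binom{2i}{i}\Big(\frac C\eta\Big)^i(S-\eta)^{-2i-1}
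$$

converges in an annulus around $|\eta|=\lambda$. It shows that $1/\xi$ has nonnegative Laurent coefficients there. Since $\beta>p$, the same holds in a possibly smaller annulus for $x$, for $y=\lambda_2\sum_{i\ge0}p^i\xi^{-i-1}$, and for $R$. There are therefore integer valued random variables $X$ and $Y_k$, with exponential moments, such that

$$
\frac R\rho=\mathbb E\Big[\Big(\frac\eta\lambda\Big)^{X}\Big],\qquad \Big(\frac x\rho\Big)^k\frac y\rho=\alpha^k(1-\alpha)\,\mathbb E\Big[\Big(\frac\eta\lambda\Big)^{Y_k}\Big].
$$

Integrating (18) term by term gives

$$
A(j,k,m)=\alpha^k(1-\alpha)\,\mathbb E\,\Phi(m+1+Y_k+X_1+\dots+X_j), \tag{20}
$$

where the $X_i$ are copies of $X$, all variables are independent, and

$$
\Phi(d)=\frac1{2\pi\mathrm i}\oint_\Gamma\Big(\frac\eta\lambda\Big)^dH(\eta)\,\mathrm d\eta=
\begin{cases}1,&d>0,\\ 0,&d=0,\\ -(\gamma/\lambda)^d-(\beta/\lambda)^d,&d<0.\end{cases}
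$$

Thus $|\Phi|\le2$. As $d\to-\infty$, $\Phi(d)$ tends to $0$ if $\gamma>\lambda$, and to $-1$ if $\gamma=\lambda$.

*Moments.* Put $\eta=\lambda\mathrm e^u$ and $\xi=\beta\mathrm e^v$, so that (4) reads $\beta\mathrm e^v+\lambda\mathrm e^u+\gamma\mathrm e^{-u-v}=S$. At $u=v=0$,

$$
v'=\frac{\gamma-\lambda}{\beta-\gamma},\qquad v''=-\frac{\beta v'^2+\lambda+\gamma(1+v')^2}{\beta-\gamma},
$$

$$
\partial_v\log R=-\frac{\beta-\gamma}{\mu-\gamma},\qquad \partial_v^2\log R=\frac{(\beta+\gamma)(p-\gamma)}{(\mu-\gamma)^2}.
$$

The chain rule, with $\beta+\gamma=p+\mu$, gives

$$
\mathbb EX=-\frac{\phi}{1-\phi},\qquad \operatorname{Var}X=\frac{\Delta^2}{(1-\phi)^3}.
$$

*The limits.* Split the event $K_n<i$ according to the hindmost zero among sites $1,\ldots,i$. This gives

$$
\mathbb P(K_n<i)=\sum_{k=0}^{i-1}A(n-i,k,i-1-k).
$$

Take $i=\lfloor\phi n+t\sqrt n\rfloor$, with $t>0$ if $\phi=0$. For fixed $k$, the argument of $\Phi$ in (20), divided by $\sqrt n$, converges in law to $(t+\Delta\mathcal N)/(1-\phi)$. We may sum over $k$ by dominated convergence. For $\gamma>\lambda$ the limit is $\mathbb P(t+\Delta\mathcal N>0)$. For $\gamma=\lambda$ it is

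$$
\mathbb P(t+\Delta\mathcal N>0)-\mathbb P(t+\Delta\mathcal N<0)=\mathbb P(\Delta|\mathcal N|<t).
$$

This proves parts 2 and 3. The last claim follows from $1-\langle\tau_i\rangle_n/P_n=A(n-i,0,i-1)$ and the law of large numbers in (20). ∎

### 3.4 Waiting times

Let $W_1$ and $W_2$ be the stationary waiting times of high and low priority customers. As in [1], they are measured from arrival to departure.

**Theorem 5.** *Let $\lambda<\mu$ and $S=\lambda+\mu+p$. For $s\ge0$,*

$$
\mathbb E\,\mathrm e^{-sW_1}=\frac{\mu-\lambda}{\mu-\lambda_1+s}\left(1+\int\frac{\lambda_2\,\xi}{D(\xi)+s(\xi-p)}\,\omega(\mathrm d\xi)\right), \tag{21}
$$

$$
\mathbb E\,\mathrm e^{-sW_2}=1-s(\mu-\lambda)\int\frac{\xi^2}{D(\xi)\,(D(\xi)-s\xi)}\,\omega_{S+s,\lambda}(\mathrm d\xi). \tag{22}
$$

*The means are given by*

$$
\mathbb EW_2=(\mu-\lambda)\int\frac{\xi^2}{D(\xi)^2}\,\omega(\mathrm d\xi),\qquad \lambda_1\mathbb EW_1+\lambda_2\mathbb EW_2=\frac\lambda{\mu-\lambda}, \tag{23}
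$$

*and they satisfy*

$$
\frac{1}{1-p\lambda_1/(\mu e_3)}<(\mu-\lambda)\,\mathbb EW_2<\frac{\mu^2}{\mu^2-\gamma\lambda}. \tag{24}
$$

*Proof.* *High priority.* Let $N_1$ be the stationary number of high priority customers. We use the distributional form of Little's law [14, 15], whose short proof applies here.

High priority customers leave in their order of arrival. So $N_1\ge j$ exactly when the $j$th most recent one is still present. Its waiting time has the law of $W_1$ and is unaffected by later arrivals. It is therefore independent of the customer's age, which is a sum of $j$ exponentials of rate $\lambda_1$. Thus $N_1$ is a Poisson variable with random mean $\lambda_1W_1$, and

$$
\mathbb E\,\zeta^{N_1}=\mathbb E\,\mathrm e^{-\lambda_1(1-\zeta)W_1},\qquad 0\le\zeta\le1 .
$$

Put

$$
G_1=1-\frac{S-\xi}{\mu}\,\zeta+\frac{px}{\mu}\,\zeta^2,\qquad G_2=1-y-x\zeta .
$$

By (3), (7) and (10), in a disc of radius greater than one,

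$$
\sum_{m\ge0}U_m\zeta^m=\frac1{G_1},\qquad \int\frac{\mathrm d\omega}{G_1}=\frac1{1-\rho\zeta}. \tag{25}
$$

Also $\sum_\tau B^{(z)}(\tau)\zeta^{h(\tau)}=\zeta^z/G_2$. Theorem 3 therefore gives

$$
\mathbb E\,\zeta^{N_1}=(1-\rho)\int\frac{1-R\zeta}{G_1G_2}\,\mathrm d\omega .
$$

Comparing powers of $\zeta$ verifies the identity

$$
(\mu-\lambda_1\zeta)(1-R\zeta)=(\mu-\lambda\zeta)G_2+\mu yG_1 .
$$

Together with (25), it yields

$$
\mathbb E\,\zeta^{N_1}=\frac{\mu-\lambda}{\mu-\lambda_1\zeta}\Big(1+\int\frac y{G_2}\,\mathrm d\omega\Big).
$$

Setting $\zeta=1-s/\lambda_1$ and using (1) proves (21) for $s\le\lambda_1$. As $D>0$ and $\xi>p$ on the support of $\omega$, both sides are analytic for $s>0$. So (21) holds throughout.

*Low priority.* Tag an arriving low priority customer. Record the word $\sigma$ behind it and the number $m$ of customers ahead of it. This pair is a Markov chain. Poisson arrivals see the stationary length, so it starts at $(\emptyset,m)$ with probability $(1-\rho)\rho^m$.

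The word evolves by $\mathcal M_0$. In addition, $(\sigma1,m)\to(\sigma,m+1)$ at rate $p$, and $m$ decreases at rate $\mu$. The chain is killed at time $W_2$, by a service at $m=0$. Call its master operator $\mathcal M'$.

Fix $s>0$ and define $U_m$ with $S+s$ in place of $S$. Apply $\mathcal M'$ to $B(\sigma)U_m$. Overtaking of the tagged customer gives a gain $pxB(\sigma)U_{m-1}$ and a loss $pxB^{(1)}(\sigma)U_m$. The loss cancels the middle term of (2). Services give $\mu B(\sigma)(U_{m+1}-U_m)$. By (3),

$$
(s-\mathcal M')\big[B(\sigma)U_m\big]=(\xi-p)\,\delta_\emptyset(\sigma)\,U_m .
$$

Replacing $S$ by $S+s$ at fixed $c=\lambda$ increases $\beta$ and decreases $\gamma$. So $(S+s,\lambda)$ is admissible, with $R\le\rho$ on the support and $\kappa<1$. By (7), the function

$$
(1-\rho)\int\frac{B(\sigma)U_m}{\xi-p}\,\omega_{S+s,\lambda}(\mathrm d\xi)
$$

is mapped by $s-\mathcal M'$ to the initial law. It satisfies the summability condition of (U2), whose proof applies unchanged to the killed chain. It is therefore the Laplace transform of the law of that chain, and its total mass is

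$$
\int_0^\infty\mathrm e^{-st}\,\mathbb P(W_2>t)\,\mathrm dt=\frac{1-\mathbb E\,\mathrm e^{-sW_2}}{s}.
$$

Now (22) follows from

$$
\sum_\sigma\frac{B(\sigma)}{\xi-p}=\frac\xi{D(\xi)},\qquad \sum_mU_m=\frac{\mu\xi}{D(\xi)-s\xi}.
$$

*Means.* Sum (15) over $\sigma$ and $m$, using the last display at $s=0$. The mean number of low priority customers is $\lambda_2(\mu-\lambda)\int\xi^2D^{-2}\,\mathrm d\omega$. Little's law then gives both parts of (23).

Multiply the second identity in (25) by $\zeta$ and differentiate at $\zeta=1$. The result is

$$
\int\Big(1-\frac{p\lambda_1}{\mu\xi}\Big)\frac{\xi^2}{D(\xi)^2}\,\omega(\mathrm d\xi)=\frac1{(\mu-\lambda)^2}.
$$

The first factor in the integrand is strictly increasing on $[\beta,e_3]$, and it equals $1-\gamma\lambda/\mu^2>0$ at $\beta$. Since $\omega$ has a nonzero continuous part, (24) follows. ∎

By (12), the upper bound in (24) can be written as

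$$
\mathbb EW_2<\frac{1-\alpha}{\lambda_2}\Big(\frac\lambda{\mu-\lambda}-\frac{p\alpha\lambda}{\mu^2-p\alpha\lambda}\Big).
$$

The right side is the estimate of [1]. For all positive rates with $\lambda<\mu$, that approximation therefore overestimates the mean low priority wait and underestimates the mean high priority wait.

Formula (21) can be inverted by inspection. The time $W_1$ is distributed as the exponential waiting time of rate $\mu-\lambda_1$ that strict priority would give, plus an independent delay. The delay is zero with probability $(\mu-\lambda)/(\mu-\lambda_1)$. Otherwise it is a mixture of exponentials with rates $D(\xi)/(\xi-p)$.

## 4. Conclusion

The domain wall picture of the PEP becomes exact once the weights behind the wall are allowed to vary. Expanding in the spectral parameter reveals a tandem queue, which controls the late time behaviour of the unbounded phase. Integrating over it cancels the boundary terms, and gives the stationary distribution, density profiles and waiting times of the bounded phase.

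Our time-dependent results assume an initially empty queue, and we have not treated general initial configurations. It would also be interesting to let low priority customers overtake at a smaller rate. Lemma 1 uses the fact that overtaking never breaks up a jam, so that model would need a larger family of measures.
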